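# Tight Bounds for Estimating Tensor Norms from Adaptive Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensorized Random Projection measures a tensor $T\in\mathbb R^{n^q}$ against random rank-one vectors $v^1\otimes\cdots\otimes v^q$. Meister, Sarlos and Woodruff (NeurIPS 2019) gave nearly tight bounds on its size for constant $q$. We ask how many rank-one measurements are needed to estimate $\|T\|_2$ when $q$ grows, the measurements may be chosen adaptively, and the estimator is arbitrary. Answers and arithmetic are exact.

We show that for constant relative error the answer is $\kappa_n^q$, up to a factor $\mathrm{poly}(q)$, for every $n\ge2$. The base is explicit. It increases from $\kappa_2=2/(e\ln2)\approx1.0615$ to
$$\kappa_\infty=1/\min_{x>0}\Gamma(x)\approx1.1292 .$$
We also determine the number of measurements, up to $\mathrm{poly}(q)$, for every larger approximation factor. The same bounds hold for estimating the trace of a positive semidefinite matrix $A$ from queries $x^*Ay$ with rank-one $x,y$.

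The upper bound uses adaptivity and improves on the $2^q$ bound for complex random projections. The lower bound covers every algorithm, including oblivious sketches, and does not need the conditioning assumption of earlier work. It follows from a noncommutative Khintchine inequality with sharp constant for exponents below two.

## 1 Introduction

A tensor with $q$ modes of size $n$ has $n^q$ entries, so it is usually accessed through a cheaper operation than reading them. The most basic such operation is evaluating its multilinear form,
$$(v^1,\dots,v^q)\mapsto\langle T,v^1\otimes\cdots\otimes v^q\rangle .$$
We call this a *rank-one measurement*. Such measurements underlie random features for polynomial kernels [15], streaming tests of independence [4, 12], and norm and trace estimators for Kronecker-structured operators [6, 19].

The standard approach draws the factors independently and averages the squared answers. Meister, Sarlos and Woodruff [18] call this Tensorized Random Projection. They show that, for constant $q$, it needs about $\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log^q(1/\delta)$ rows. Ahle et al. [1] obtained such bounds with explicit dependence on $q$, and this dependence is exponential. The variance grows like $3^q$ for real factors and large $n$ [4]. Complex factors reduce it to $(2n/(n+1))^q\le2^q$ [19, 22].

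The lower bounds in these papers concern particular distributions and one estimator. An algorithm could instead correlate its measurements, choose them adaptively, or combine them nonlinearly. It could also subtract nearly equal measurements, and so reach directions that are far from rank one. We determine how much all of these options can save.

### 1.1 Our Contributions

#### 1.1.1 The Optimal Number of Rank-One Measurements

For $n\ge2$, $0\le\theta\le1$ and $D\ge1$, put
$$\mu_n(\theta)=\frac{n^\theta\,\Gamma(n)\,\Gamma(1+\theta)}{\Gamma(n+\theta)},\qquad \kappa_n=\max_{\theta}\frac1{\mu_n(\theta)},\qquad K_{n,q}(D)=\max_{\theta}\frac1{D^{\theta}\mu_n(\theta)^{q}} .$$
Theorem 2.1 gives an adaptive algorithm that estimates $\|T\|_2^2$ within $1\pm\epsilon$, with failure probability $\delta$, from $\kappa_n^q\,\mathrm{poly}(q/\epsilon)\log(1/\delta)$ exact measurements. Theorem 3.1 shows that every algorithm needs $\Omega(\kappa_n^q)$.

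| Base of the exponential in $q$ | $n=2$ | $n\to\infty$ |
|---|---|---|
| Variance with random signs [4, 19] | $2$ | $3$ |
| Variance with complex spherical factors [19] | $4/3$ | $2$ |
| Optimal adaptive algorithm (this paper) | $1.0614\ldots$ | $1.1291\ldots$ |

More generally, approximating $\|T\|_2^2$ within a factor $D\ge2$ takes $K_{n,q}(D)$ measurements, up to $\mathrm{poly}(q)$. This locates a threshold. Let $\gamma_n=\sum_{i<n}1/i-\ln n$, which increases to Euler's constant. Polynomially many measurements achieve $D=e^{\gamma_nq}$. For fixed $n$ and $d<\gamma_n$, achieving $D=e^{dq}$ takes exponentially many.

The closest earlier lower bound is due to Meyer, Swartworth and Woodruff [20]. They prove exponential bounds for adaptive algorithms whose matrix of queries is well conditioned. We follow their idea of hiding a random product tensor in Gaussian noise. For norm and trace estimation, we remove the conditioning assumption and find the exact base.

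Recursive and tensor-train sketches have size polynomial in $q$ [1, 7, 8]. Their rows are not rank one. Our lower bound shows that they cannot be simulated by subexponentially many rank-one measurements. Recent work on subspace embeddings with rank-one rows [2] concerns a different parameter, the dimension of the subspace.

Our algorithm starts at a random rank-one vector, resamples its factors one at a time, and counts how often a certain rare event occurs. The analysis reverses this path, as in annealed importance sampling [21]. Starting points with large values receive more trials, as in the splitting method [14].

#### 1.1.2 A Sharp Noncommutative Khintchine Inequality

The difficulty in the lower bound is that a unit vector in the span of a few rank-one vectors may have arbitrarily large coefficients. The triangle inequality is then useless. We use only the ranks of its matrix flattenings, which stay small whatever the coefficients are.

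For independent standard complex Gaussians $g_i$, matrices $M_i$, and $0<p<2$, we prove
$$\mathbf E\Big\|\sum_ig_iM_i\Big\|_{S_p}^p\le\Gamma\big(1+\tfrac p2\big)\cdot\frac{\mathrm{tr}(\sum_iM_iM_i^*)^{p/2}+\mathrm{tr}(\sum_iM_i^*M_i)^{p/2}}2 ,$$
where $\|X\|_{S_p}^p$ is the sum of the $p$-th powers of the singular values. Equality holds for a single matrix. With constant $1$ the bound is immediate from Jensen's inequality. We need the sharp constant, which is less than $1$, because we apply the inequality $q$ times.

Inequalities of this type go back to Lust-Piquard and Pisier [17]. Sharp constants are known for even $p$ [5] and for the lower estimate at $p=1$ [10]. We are not aware of an earlier proof of the inequality above. Averaging over all flattenings was suggested by the fourth-moment identity behind the product test [11], which has an analogue for Hankel forms on Fock space [13].

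### 1.2 Preliminaries

Throughout, $n\ge2$, $q\ge1$ and $N=n^q$. The pairing $\langle T,v\rangle=\sum_iT_iv_i$ is bilinear. Implicit constants are absolute.

**Definition 1.1 (Norm and trace problems).** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.

- In the *norm problem*, the input is $T\in\mathbb F^N$, a query returns $\langle T,v\rangle$ for a rank-one $v\in\mathbb F^N$, and the target is $\tau=\|T\|_2^2$.
- In the *trace problem*, the input is a positive semidefinite $A\in\mathbb F^{N\times N}$, a query returns $x^*Ay$ for rank-one $x,y\in\mathbb F^N$, and the target is $\tau=\mathrm{tr}A$.

Algorithms may be randomized and adaptive. Answers and arithmetic are exact, and the cost is the worst-case number of queries. A *$D$-approximation* is a number in $[\tau,D\tau]$.

Let $\nu$ be the uniform distribution on the sphere of radius $\sqrt n$ in $\mathbb C^n$. For $z\sim\nu$ we have $\mathbf Ezz^*=I$. For every unit vector $u$, the variable $|u^*z|^2$ has the law of
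$$W\sim n\cdot\mathrm{Beta}(1,n-1).$$
The density of $W$ is at most $1$, and
$$\mathbf EW^\theta=\mu_n(\theta),\qquad\mathbf E\ln W=-\gamma_n\in(-1,0).$$

The function $\ln\mu_n$ is strictly convex and vanishes at $0$ and $1$, so $\kappa_n>1$. Also
$$\frac{\mu_{n+1}(\theta)}{\mu_n(\theta)}=\frac{(1+1/n)^\theta}{1+\theta/n}\le1,$$
and $\mu_n(\theta)\to\Gamma(1+\theta)$. Hence $\kappa_n$ and $K_{n,q}(D)$ are nondecreasing in $n$, and $\kappa_n\to\kappa_\infty$. Minimizing $\mu_2(\theta)=2^\theta/(1+\theta)$ gives the stated value of $\kappa_2$.

Finally, $K_{n,q}(D/c)\le cK_{n,q}(D)$ for $1\le c\le D$. By Jensen's inequality, $K_{n,q}(D)=1$ when $D\ge e^{\gamma_nq}$.

## 2 Main Theorem and its Proof

We state the upper bounds here and prove them in Section 2.3. Section 3 gives the matching lower bounds.

**Theorem 2.1.** *For both problems of Definition 1.1, over either field, there are adaptive algorithms with the following guarantees. The polynomials do not depend on $n$ or $D$.*

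*(a) For $0<\epsilon,\delta\le1/2$, the output lies in $(1\pm\epsilon)\tau$ with probability at least $1-\delta$, using $\kappa_n^q\,\mathrm{poly}(q/\epsilon)\log(1/\delta)$ queries.*

*(b) For $D\ge2$, the output is a $D$-approximation with probability at least $2/3$, using $K_{n,q}(D)\,\mathrm{poly}(q)$ queries.*

### 2.1 Initial Bound on the Number of Queries

We begin with the complex trace problem and allow a polynomial dependence on $n$.

**Theorem 2.2.** *The complex trace problem can be solved with probability at least $0.85$:*

*(a) within $1\pm\epsilon$, for $0<\epsilon\le1/2$, using $O(q^{5/2}n^2\log(qn)\,\epsilon^{-2}\kappa_n^q)$ queries;*

*(b) with a $1000D$-approximation, for $1\le D\le e^{\gamma_nq}$, using $O(q^{5/2}n^2\log(qn)\,K_{n,q}(D))$ queries.*

Write $z$ both for a tuple $(z^1,\dots,z^q)$ and for its tensor product, and let $Q(z)=z^*Az$. For $z\sim\nu^q$ we have $\mathbf EQ(z)=\tau$. If $A\ne0$, then $Q(z)>0$ almost surely, since a nonzero multilinear form vanishes on a null set. One query therefore detects $A=0$, and we assume $A\neq0$.

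**The sweep.** Given a starting point $z$, do the following for $j=1,\dots,q$.

1. Use $n^2$ queries to find the positive semidefinite $n\times n$ matrix $B_j$ satisfying
$$v^*B_jv=Q(w^1,\dots,w^{j-1},v,z^{j+1},\dots,z^q).$$
Let $b_{j,1},\dots,b_{j,n}$ be the columns of $B_j^{1/2}$, so that $B_j=\sum_\ell b_{j,\ell}b_{j,\ell}^*$.
2. Choose $\ell_j$ with probability proportional to $|b_{j,\ell_j}^*z^j|^2$. Set $u_j=b_{j,\ell_j}/\|b_{j,\ell_j}\|_2$ and $W_j=|u_j^*z^j|^2$.
3. Draw $w^j$ from the probability distribution $|u_j^*w|^2\,\nu(dw)$.

The sweep *succeeds* if $W_1\cdots W_q\le1/D$. Define
$$h(z)=Q(z)\Pr[\text{the sweep from }z\text{ succeeds}].$$
Also let $\varphi(x)=x\,\mathbf 1\{x\le1/D\}$ and $a_D=\mathbf E\,\varphi(W_1'\cdots W_q')$, where the $W_j'$ are independent copies of $W$. The number $a_D$ depends only on $n$, $q$ and $D$.

**Lemma 2.3.** *For $z\sim\nu^q$, we have $h(z)\le\tau/D$ almost surely, and $\mathbf Eh(z)=a_D\tau$.*

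*Proof.* Let $Q_j=Q(w^1,\dots,w^j,z^{j+1},\dots,z^q)$. These numbers are positive for almost every $(z,w)$. They satisfy $(z^j)^*B_jz^j=Q_{j-1}$ and $(w^j)^*B_jw^j=Q_j$. Put
$$\pi_j(\ell)=|b_{j,\ell}^*w^j|^2/Q_j,\qquad\text{so that}\qquad\sum_\ell\pi_j(\ell)=1 .$$
Zero columns are never chosen and are omitted from the sums.

Given the past, the density of $(\ell_j,w^j)$ with respect to counting measure and $\nu$ is
$$\frac{|b_{j,\ell_j}^*z^j|^2}{Q_{j-1}}\cdot\frac{|b_{j,\ell_j}^*w^j|^2}{\|b_{j,\ell_j}\|_2^2}=W_j\,\pi_j(\ell_j)\,\frac{Q_j}{Q_{j-1}} .$$
The last factors telescope to $Q(w)/Q(z)$. Hence
$$h(z)=\int Q(w)\sum_{\ell_1,\dots,\ell_q}\Big(\prod_j\pi_j(\ell_j)\Big)\varphi(W_1\cdots W_q)\;\nu^q(dw).\tag{1}$$
For fixed $z$ and $w$, the weights $\prod_j\pi_j(\ell_j)$ sum to one. Since $\varphi\le1/D$, the first claim follows.

For the second claim, integrate (1) over $z$ with $w$ fixed. Both $B_j$ and $\pi_j$ depend on $z$ only through $z^{j+1},\dots,z^q$. So for fixed indices, $z^1$ occurs only in $W_1=|u_1^*z^1|^2$. Integrating over $z^1$ replaces $W_1$ by an independent copy $W_1'$ of $W$. After that, $\ell_1$ occurs only in $\pi_1(\ell_1)$, which sums to one.

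Now $z^2$ occurs only in $W_2$, and we repeat the argument. After $q$ steps we are left with $a_D\int Q(w)\,\nu^q(dw)=a_D\tau$. ∎

*Proof of Theorem 2.2.* We use two estimates from Appendix A. Lemma A.1 states that
$$\frac1{Da_D}=O\big(\sqrt q\,K_{n,q}(D)\big)\qquad\text{for }1\le D\le e^{\gamma_nq}.\tag{2}$$
Lemma A.2 uses one query to find a number $\sigma_0$ such that, with probability at least $0.98$,
$$\tau\le\sigma_0\le100(100qn)^q\tau .$$
Condition on this event. Both algorithms run in rounds with scales $\sigma=\sigma_0,\sigma_0/2,\sigma_0/4,\dots$. We allow $J=O(q\log(qn))$ rounds, which is enough to pass below $\tau/(4e^q)$.

**(a)** Take $D=1$ and $a=a_1$. To obtain one sample at scale $\sigma$, draw $z\sim\nu^q$ and run $k=\lceil Q(z)/\sigma\rceil$ independent sweeps from $z$. Let $Y$ be $Q(z)$ times the fraction that succeed. Then $\mathbf E[Y\mid z]=h(z)$, and by Lemma 2.3,
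$$\mathbf E[Y^2\mid z]\le h(z)^2+\frac{Q(z)h(z)}k\le(\tau+\sigma)h(z).$$
It follows that
$$\mathbf EY=a\tau,\qquad\mathbf EY^2\le a\tau(\tau+\sigma),\qquad\mathbf Ek\le1+\tau/\sigma .$$

In each round, let $\hat\tau$ be the mean of $s=\lceil300/(a\epsilon^2)\rceil$ independent copies of $Y/a$. It is unbiased, with variance at most $\epsilon^2\tau(\tau+\sigma)/300$. Stop and output $\hat\tau$ if $\hat\tau\ge\sigma$.

By Chebyshev's inequality, a round with $\sigma\ge2\tau$ stops with probability at most $\tau/(50\sigma)$. These probabilities sum to at most $0.02$.

At most three rounds have $\tau/4<\sigma<2\tau$. In each of them, $\hat\tau\in(1\pm\epsilon)\tau$ with probability at least $0.99$. One of them has $\sigma\le\tau/2$, and an accurate estimate in that round stops the algorithm.

The rounds with $\sigma>\tau/4$ use at most $5sJ$ sweeps in expectation. We abort after $100sJ$ sweeps, which adds at most $0.05$ to the failure probability. Including the conditioning, the total failure probability is at most $0.12$. A sweep costs $qn^2$ queries, so (2) gives the stated cost.

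**(b)** Let $s=\lceil10/(Da_D)\rceil$. Since $Da_D\le1$, we have $sa_D\le11$.

In each round, draw $s$ starting points. Assign to each point $z$ a Poisson number of sweeps with mean $Q(z)/\sigma$. If more than $s$ sweeps are assigned in total, stop. Otherwise run them, and stop if any succeeds. On stopping, output $2D\sigma$.

By Markov's inequality and Lemma 2.3, a round stops with probability at most
$$\tau/\sigma+sa_D\tau/\sigma\le12\tau/\sigma .$$
Over all rounds with $\sigma\ge500\tau$, these probabilities sum to less than $0.05$.

Now consider the round with $\tau/(2D)<\sigma\le\tau/D$, and imagine running all the assigned sweeps. A given starting point produces a success with probability
$$\mathbf E\big[1-e^{-h(z)/\sigma}\big]\ge\mathbf E\big[1-e^{-Dh(z)/\tau}\big]\ge Da_D/2,$$
where we used $Dh(z)/\tau\le1$. So this round stops with probability at least $1-e^{-5}$.

Thus, with probability at least $0.85$, the final scale lies in $(\tau/(2D),500\tau)$ and the output is a $1000D$-approximation. At most $sJ$ starting points and $sJ$ sweeps are used, and (2) again gives the cost. ∎

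### 2.2 Removing the Polynomial Dependence on $n$

As in [18, Theorem 2.4], we first shrink each mode with CountSketch.

**Lemma 2.4.** *Let $0<\epsilon\le1$ and $t=\lceil480q^3/\epsilon^2\rceil$. Let $\Pi=\Pi^1\otimes\cdots\otimes\Pi^q$, where the $\Pi^j$ are independent $t\times n$ CountSketch matrices. For positive semidefinite $A$, we have $\mathrm{tr}(\Pi A\Pi^\top)\in(1\pm\epsilon)\,\mathrm{tr}A$ with probability at least $0.95$. One query to $\Pi A\Pi^\top$ costs one query to $A$.*

*Proof.* For a fixed real matrix $X$, the variable $\|\Pi^jX\|_F^2$ has mean $\|X\|_F^2$ and variance at most $6\|X\|_F^4/t$ ([9]; see [18, Lemma B.1]). The same holds for complex $X$, by placing its real and imaginary parts side by side.

We have $\mathrm{tr}(\Pi A\Pi^\top)=\|\Pi A^{1/2}\|_F^2$. Apply the factors of $\Pi$ one at a time, reshaping so that the current mode indexes the rows. By Chebyshev's inequality, each changes the squared Frobenius norm by a factor in $1\pm\epsilon/(2q)$, except with probability $1/(20q)$. A union bound proves the first claim.

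The second claim holds because $\Pi^\top$ maps rank-one vectors to rank-one vectors. ∎

### 2.3 Proof of Theorem 2.1

*Proof.* We first reduce every case to the complex trace problem. Given $T$, let $A=\bar TT^\top$. Then $\mathrm{tr}A=\|T\|_2^2$, and $x^*Ay=\overline{\langle T,x\rangle}\langle T,y\rangle$ costs two measurements.

Over $\mathbb R$, we simulate complex queries by interpolation. Write $v^j=\alpha^j+\mathrm i\beta^j$ with real $\alpha^j,\beta^j$. The function
$$s\mapsto\Big\langle T,\bigotimes_j(\alpha^j+s\beta^j)\Big\rangle$$
is a polynomial of degree at most $q$. So $q+1$ real queries determine its value at $s=\mathrm i$. In the same way, $2q+1$ real queries determine $x^*Ay$.

For (a), apply Lemma 2.4 with error $\epsilon/3$, unless $n\le t$ already. The new mode size $n'$ is at most $\mathrm{poly}(q/\epsilon)$, and $\kappa_{n'}\le\kappa_n$. Theorem 2.2(a) with error $\epsilon/3$ now gives an estimate in $(1\pm\epsilon)\tau$ with probability at least $0.8$. Return the median of $O(\log(1/\delta))$ independent runs.

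For (b) with $D<3000$, use (a) with $\epsilon=\delta=1/3$ and multiply the output by $3/2$. The cost is as claimed, since $\kappa_n^q\le3000K_{n,q}(D)$.

For $D\ge3000$, reduce the mode size to $n'$ as above, with error $1/2$. Run Theorem 2.2(b) with $D'=\min(D/3000,e^{\gamma_{n'}q})$ and double its output. With probability at least $0.8$, the result lies in $[\tau,3000D'\tau]$. Finally,
$$K_{n',q}(D')=K_{n',q}(D/3000)\le3000K_{n,q}(D).\qquad∎$$

## 3 Lower Bound on the Number of Queries

**Theorem 3.1.** *Let $D\ge1$. For either problem of Definition 1.1, over either field, an algorithm that returns a $D$-approximation with probability at least $2/3$ on every input makes at least $2^{-19}K_{n,q}(D)$ queries.*

An estimate within $1\pm1/2$ yields a $3$-approximation, so it requires $\Omega(\kappa_n^q)$ queries.

The proof rests on the following inequality, which is proved in Appendix B. A complex Gaussian vector is a sample from $\nu$ times an independent radius, so this is equivalent to the inequality in Section 1.1.2.

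**Theorem 3.2.** *Let $0<\theta<1$, let $M_1,\dots,M_n$ be complex matrices of the same shape, and let $X=\sum_iz_iM_i$ with $z\sim\nu$. Then*
$$\mathbf E\,\mathrm{tr}(XX^*)^\theta\le\frac{\mu_n(\theta)}2\Big[\mathrm{tr}\Big(\sum_iM_iM_i^*\Big)^\theta+\mathrm{tr}\Big(\sum_iM_i^*M_i\Big)^\theta\Big].$$

For $E\subseteq[q]$, let $T_E$ be the flattening of $T$ whose rows are indexed by the modes in $E$ and whose columns are indexed by the other modes. Let $P_V$ denote orthogonal projection onto $V$.

**Corollary 3.3.** *Let $0<\theta<1$, and let $z=z^1\otimes\cdots\otimes z^q$ with independent $z^j\sim\nu$. Every $T\in\mathbb C^N$ satisfies*
$$\mathbf E|\langle T,z\rangle|^{2\theta}\le\mu_n(\theta)^q\,2^{-q}\sum_{E\subseteq[q]}\mathrm{tr}(T_ET_E^*)^\theta .\tag{3}$$
*If $V\subseteq\mathbb C^N$ is spanned by $r$ rank-one vectors, then*
$$\mathbf E\|P_Vz\|_2^{2\theta}\le2r\,\mu_n(\theta)^q .\tag{4}$$

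*Proof.* We prove (3) by induction. The case of a scalar, $q=0$, is trivial. Let $T^{(1)},\dots,T^{(n)}$ be the slices of $T$ along mode $q$. Condition on $z^q$ and apply the induction hypothesis to $\sum_iz^q_iT^{(i)}$.

Then, for each $E\subseteq[q-1]$, apply Theorem 3.2 with $M_i=T^{(i)}_E$. Here
$$\sum_iM_iM_i^*=T_ET_E^*,\qquad\sum_iM_i^*M_i=T_{E\cup\{q\}}^*T_{E\cup\{q\}} .$$
Summing over $E$ gives (3).

For (4), let $v$ be a standard complex Gaussian vector in $V$, and put $T=\bar v$. Every flattening of $T$ has rank at most $r$. By Hölder's inequality, $\mathrm{tr}(T_ET_E^*)^\theta\le r^{1-\theta}\|v\|_2^{2\theta}$. By Jensen's inequality, $\mathbf E\|v\|_2^{2\theta}\le r^\theta$.

On the other hand, $\mathbf E_v|v^*z|^{2\theta}=\Gamma(1+\theta)\|P_Vz\|_2^{2\theta}$. Average (3) over $v$ and use $\Gamma(1+\theta)\ge1/2$. ∎

The factors must be complex, even for the real problem. For $n=2$, every flattening of $T=\mathrm{Re}\,(e_1+\mathrm ie_2)^{\otimes q}$ has rank at most two. Yet for factors uniform on the real circle of radius $\sqrt2$, we have $\langle T,z\rangle=\sqrt2\,\|T\|_2\cos\alpha$ with $\alpha$ uniform. Its moments, relative to $\|T\|_2$, do not decay with $q$.

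*Proof of Theorem 3.1.* We show that the norm problem needs $m\ge2^{-18}K_{n,q}(D)$ queries, even when $T$ is real and complex queries are allowed. The trace bound follows by taking $A=TT^\top$, for which each query can be answered with two measurements of $T$.

Let $g\sim\mathcal N(0,I_N)$, and let $z$ be as in Corollary 3.3 and independent of $g$. The variables $\|\mathrm{Re}\,z\|_2^2$ and $\|\mathrm{Im}\,z\|_2^2$ have the same law and sum to $N$. So the event $\mathcal E=\{\|\mathrm{Re}\,z\|_2^2\ge N/2\}$ has probability at least $1/2$. Let $y=16\sqrt D\,\mathrm{Re}\,z$, with $z$ conditioned on $\mathcal E$.

With probability at least $24/25$ we have $\|g\|_2^2\le25N$. In that case $\|g+y\|_2^2>36DN$. Say that the algorithm *accepts* if its output exceeds $30DN$. Then
$$\Pr[\text{accept }g+y]-\Pr[\text{accept }g]\ge\tfrac13-\tfrac2{25}>\tfrac14 .$$

Let $U\subseteq\mathbb R^N$ be spanned by the real and imaginary parts of the queries made on input $g$. Apply Lemma C.1 with $\eta=1/4$, and average over $y$ and the algorithm's coins. This gives
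$$\Pr\big[\|P_Uy\|_2>1/4\big]\ge1/8 .$$

The complexification $V$ of $U$ is spanned by the queries and their conjugates. These are at most $2m$ rank-one vectors, and they are independent of $z$. Moreover, $\|P_U\,\mathrm{Re}\,z\|_2\le\|P_Vz\|_2$. Removing the conditioning on $\mathcal E$ costs a factor of two. Markov's inequality and (4) therefore give
$$\frac18\le2\Pr\Big[\|P_Vz\|_2^2>\frac1{4096D}\Big]\le8m\,(4096D)^\theta\mu_n(\theta)^q .$$
Thus $m\ge2^{-18}D^{-\theta}\mu_n(\theta)^{-q}$. Take the supremum over $\theta\in(0,1)$. ∎

## 4 Conclusion

We determined the adaptive rank-one query complexity of norm and trace estimation, up to $\mathrm{poly}(q)$, for every mode size and every approximation factor $D\ge2$.

Two questions remain. Theorem 3.1 applies to oblivious sketches, but the algorithm that matches it is adaptive, and we do not know whether an oblivious sketch can attain $\kappa_n$. Also, our real algorithm uses interpolation, which can amplify errors exponentially in $q$. We have not determined the optimal base for noisy answers.

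## A Additional Lemmas from Section 2.1

**Lemma A.1.** *If $1\le D\le e^{\gamma_nq}$, then $Da_D=\Omega\big(1/(\sqrt q\,K_{n,q}(D))\big)$.*

*Proof.* Let $S=\ln D+\sum_j\ln W_j'$. Then
$$Da_D=\mathbf E\big[e^S\mathbf 1\{S\le0\}\big],\qquad\mathbf Ee^{\theta S}=D^\theta\mu_n(\theta)^q .$$
The convex function $\theta\mapsto\ln\mathbf Ee^{\theta S}$ has derivative $\ln D-q\gamma_n\le0$ at $0$, and positive derivative at $1$. So it has a stationary point $\theta\in[0,1)$, at which $\mathbf Ee^{\theta S}=1/K_{n,q}(D)$.

Let $\widetilde{\Pr}$ be the law with density proportional to $e^{\theta S}$. Under this law $S$ has mean zero, and
$$Da_D=\frac{\widetilde{\mathbf E}\big[e^{(1-\theta)S}\mathbf 1\{S\le0\}\big]}{K_{n,q}(D)}\ge\frac{\widetilde{\Pr}[-1\le S\le0]}{e\,K_{n,q}(D)} .$$

Under $\widetilde{\Pr}$, the variables $W_j'/n$ are independent with law $\mathrm{Beta}(1+\theta,n-1)$. Thus $\ln W_j'$ has density proportional to $e^{(1+\theta)x}(1-e^x/n)^{n-2}$ on $x<\ln n$, which is log-concave. Its variance is $\psi'(1+\theta)-\psi'(n+\theta)\le\pi^2/6$, where $\psi'$ is the trigamma function. Hence $S$ is log-concave and centered, with variance at most $2q$.

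A centered log-concave variable with standard deviation $s$, density $f$ and distribution function $F$ satisfies $F(0)\ge1/e$ and $f(0)\ge1/(8s)$ [16, Lemmas 5.4 and 5.5]. Since $F$ is also log-concave,
$$F(-1)\le F(0)\,e^{-f(0)/F(0)}\le F(0)\,e^{-f(0)} .$$
Therefore $\widetilde{\Pr}[-1\le S\le0]\ge e^{-1}\big(1-e^{-1/(8\sqrt{2q})}\big)=\Omega(1/\sqrt q)$. ∎

**Lemma A.2.** *For $z\sim\nu^q$, the number $\sigma_0=(100qn)^qQ(z)$ lies in $[\tau,100(100qn)^q\tau]$ with probability at least $0.98$.*

*Proof.* By Markov's inequality, the upper bound fails with probability at most $0.01$.

For the lower bound, let $\tau_j=\mathbf E[Q(z)\mid z^1,\dots,z^j]$, so that $\tau_0=\tau$ and $\tau_q=Q(z)$. Given the first $j-1$ factors, $\tau_j$ is a positive semidefinite form in $z^j$ with trace $\tau_{j-1}$. If $u$ is a top unit eigenvector of this form, then $\tau_j\ge\tau_{j-1}|u^*z^j|^2/n$.

The density of $W$ is at most $1$. So $\tau_j\ge\tau_{j-1}/(100qn)$ except with probability $1/(100q)$. Take a union bound over $j$. ∎

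## B Proof of Theorem 3.2

The proof is a maximum principle. We mix the matrices by a small random transformation and compare the second-order changes of the two sides. This forces an extremal tuple to consist of multiples of one matrix.

For a nonzero tuple $M=(M_1,\dots,M_n)$, write $R=\sum_iM_iM_i^*$ and $C=\sum_iM_i^*M_i$. Define
$$\Phi(M)=\mathbf E\,\mathrm{tr}(XX^*)^\theta,\qquad\Psi(M)=\tfrac12\big(\mathrm{tr}R^\theta+\mathrm{tr}C^\theta\big),\qquad\Xi(M)=(\mathrm{tr}R)^\theta .$$
All three functions are positive, continuous, and homogeneous of degree $2\theta$. We must show that $\Phi\le\mu_n(\theta)\Psi$.

Let $\Sigma_{ik}=\mathrm{tr}(M_iM_k^*)$ be the Gram matrix of the tuple, and put $\rho(M)=\|\Sigma\|_F^2/(\mathrm{tr}\Sigma)^2$. Then $\rho(M)\le1$, with equality exactly when all the $M_i$ are multiples of one matrix.

Let $H$ be uniform among Hermitian $n\times n$ matrices with $\|H\|_F=n$. Its law is invariant under unitary conjugation, and $\mathbf EH=0$. The Hermitian matrices have real dimension $n^2$, so $H$ has identity covariance on that space. Splitting an arbitrary complex matrix $B$ into Hermitian and skew-Hermitian parts gives
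$$\mathbf E\Big|\sum_{i,k}H_{ik}B_{ik}\Big|^2=\|B\|_F^2 .\tag{5}$$

For $0<t<1/(2n)$, let $G=(I+tH)^{1/2}$, and define a new tuple by $M_\ell(t)=\sum_iG_{i\ell}M_i$. Then $\sum_\ell z_\ell M_\ell(t)=\sum_i(Gz)_iM_i$, and
$$R(t)=R+t\Delta,\qquad\text{where }\Delta=\sum_{i,k}H_{ik}M_iM_k^* .\tag{6}$$

**Lemma B.1.** *Let $c=\theta(1-\theta)/2$. For a fixed nonzero tuple $M$, as $t\to0$,*
$$\mathbf E_H\Phi(M(t))=(1-ct^2)\,\Phi(M)+O(t^3),\tag{7}$$
$$\mathbf E_H\Xi(M(t))=(1-c\rho(M)t^2)\,\Xi(M)+O(t^3),\tag{8}$$
$$\mathbf E_H\Psi(M(t))\le(1-ct^2)\,\Psi(M)+O(t^3).\tag{9}$$
*Here the implicit constants may depend on $M$, $n$ and $\theta$.*

*Proof.* Over the joint randomness of $H$ and $z$, the vector $Gz$ has a unitarily invariant law. Its direction is therefore uniform and independent of its length. Also $\|Gz\|_2^2/n=1+tz^*Hz/n$ has the law of $1+tH_{11}$. By homogeneity,
$$\mathbf E_H\Phi(M(t))=\Phi(M)\,\mathbf E(1+tH_{11})^\theta .$$
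Since $\mathbf EH_{11}=0$ and $\mathbf EH_{11}^2=1$, this gives (7).

By (5) and (6), $\mathrm{tr}R(t)$ has mean $\mathrm{tr}\Sigma$ and variance $t^2\|\Sigma\|_F^2$. A Taylor expansion gives (8).

For (9), the columns of every $M_i$ lie in the range of $R$. Restricting to this range, we may assume that $R$ is diagonal with positive entries $r_a$. Let $f(x)=x^{\theta-1}$. We use two facts from [3, Chapter V].

First, let $S$ be a diagonal matrix with positive entries $s_a$. The derivative $Df_S$ of the matrix function $f$ multiplies entry $(a,b)$ by the divided difference
$$f[s_a,s_b]=\frac{f(s_a)-f(s_b)}{s_a-s_b},$$
which is read as $f'(s_a)$ when $s_a=s_b$.

Second, $f$ is operator convex on positive definite matrices, because $-1<\theta-1<0$. Hence
$$f(Y)\succeq f(S)+Df_S[Y-S]\qquad\text{for all }Y\succ0 .\tag{10}$$

The derivative of $\mathrm{tr}(R+t\Delta)^\theta$ in $t$ is $\theta\,\mathrm{tr}\big(\Delta f(R+t\Delta)\big)$. Differentiating again and using $\mathbf E\Delta=0$ gives
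$$\mathbf E_H\,\mathrm{tr}R(t)^\theta=\mathrm{tr}R^\theta+\frac{\theta t^2}2\sum_{a,b}f[r_a,r_b]\,\mathbf E|\Delta_{ab}|^2+O(t^3).\tag{11}$$

Let $L$ be the vertical stack of $M_1,\dots,M_n$. Put $P=LL^*$ and $S=I_n\otimes R$. Block $(i,k)$ of $P$ is $M_iM_k^*$. By (5), the sum in (11) equals
$$\sum_{i,k}\sum_{a,b}f[r_a,r_b]\,\big|(M_iM_k^*)_{ab}\big|^2=\mathrm{tr}\big(P\,Df_S[P]\big).$$

Since $Df_S[S]=(\theta-1)f(S)$, inequality (10) says that
$$Df_S[Y]\preceq f(Y)-(2-\theta)f(S).$$
Set $Y=P+sI$, take the trace against $P\succeq0$, and let $s\downarrow0$. This yields
$$\mathrm{tr}\big(P\,Df_S[P]\big)\le\mathrm{tr}P^\theta-(2-\theta)\,\mathrm{tr}\big(Pf(S)\big).$$
Now $\mathrm{tr}P^\theta=\mathrm{tr}C^\theta$, because $L^*L=C$. Also $\mathrm{tr}(Pf(S))=\sum_i\mathrm{tr}(M_iM_i^*R^{\theta-1})=\mathrm{tr}R^\theta$. Substituting into (11),
$$\mathbf E_H\,\mathrm{tr}R(t)^\theta\le\mathrm{tr}R^\theta+\frac{\theta t^2}2\Big(\mathrm{tr}C^\theta-(2-\theta)\,\mathrm{tr}R^\theta\Big)+O(t^3).\tag{12}$$

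Transposing every $M_i$ commutes with the perturbation and replaces $(R,C)$ by $(C^\top,R^\top)$. So (12) also holds with $R$ and $C$ exchanged. The average of the two inequalities is (9). ∎

*Proof of Theorem 3.2.* Fix the shape of the matrices and a number $\eta>0$. By homogeneity and compactness, the ratio $(\Phi+\eta\Xi)/\Psi$ attains its maximum $\Lambda$ at some nonzero tuple $M$. The function $\Phi+\eta\Xi-\Lambda\Psi$ is nonpositive everywhere and vanishes at $M$. Lemma B.1 therefore gives
$$0\ge\mathbf E_H\big[(\Phi+\eta\Xi-\Lambda\Psi)(M(t))\big]\ge\eta c\,\big(1-\rho(M)\big)\,\Xi(M)\,t^2-O(t^3).$$

Letting $t\to0$ shows that $\rho(M)=1$. So $M_i=v_iM_0$ for a unit vector $v$ and a matrix $M_0$. For such a tuple,
$$\Psi(M)=\mathrm{tr}(M_0M_0^*)^\theta,\qquad\Phi(M)=\mu_n(\theta)\Psi(M),\qquad\Xi(M)\le\Psi(M).$$
The last inequality is the subadditivity of $x\mapsto x^\theta$.

Hence $\Lambda\le\mu_n(\theta)+\eta$, and every tuple satisfies $\Phi\le(\mu_n(\theta)+\eta)\Psi$. Let $\eta\downarrow0$. ∎

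## C Additional Lemma from Section 3

The next lemma is a standard stopping argument for a shifted Gaussian.

**Lemma C.1.** *Consider a deterministic algorithm that makes a bounded number of adaptive real linear measurements and then accepts or rejects. Let $g\sim\mathcal N(0,I_N)$, and let $U$ be the span of the measurements made on input $g$. For every fixed $y\in\mathbb R^N$ and $\eta>0$,*
$$\Pr[\text{accept }g+y]\le\Pr[\text{accept }g]+\Pr\big[\|P_Uy\|_2>\eta\big]+\eta/2 .$$

*Proof.* By Gram-Schmidt, we may assume that the measurements $u_1,u_2,\dots$ are orthonormal, skipping any that are redundant. Modify the algorithm so that it halts and accepts just before a measurement that would make $\sum_i\langle u_i,y\rangle^2$ exceed $\eta^2$.

This modification does not decrease the probability of accepting $g+y$. It increases the probability of accepting $g$ by at most $\Pr[\|P_Uy\|_2>\eta]$.

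Given the earlier answers, answer $i$ has law $\mathcal N(0,1)$ on input $g$, and law $\mathcal N(\langle u_i,y\rangle,1)$ on input $g+y$. By the chain rule, the two transcript distributions of the modified algorithm have Kullback-Leibler divergence at most $\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2$. ∎
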